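# THE HIDDEN CLOCK OF LOOPED LANGUAGE MODELS: TIGHT SIMULATION BOUNDS FROM NORM GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pre-norm looped language models accumulate residual norm that their normalized readouts cannot see. Experiments at four loops leave open whether this growth does any harm. We determine how much computation it removes. Let $s_k$ be the smallest token norm after $k$ loops, and let $T\ge1$ be a known upper bound on the *residual clock* $\sum_{k\le K}1/s_k$. For any fixed block built from RMSNorm, softmax attention and SwiGLU, and any context length, all $K$ exits can be reproduced to fixed accuracy in $O(T)$ parallel rounds of calls to the block. Alternatively, $O(\min\{K,T^2\})$ calls in total suffice. The simulations use exact arithmetic and need neither retraining nor convergence of the loop. For every growth law $s_k\asymp k^\alpha$ with $0\le\alpha\le1$, we prove matching worst-case lower bounds for randomized black-box simulation, over SwiGLU blocks of unrestricted size with fixed analyticity constants. In this model, growth up to $\sqrt k$ permits only a constant-factor saving in calls, while linear growth reduces $K$ loops to $\Theta(\log^2K)$ calls or $\Theta(\log K)$ rounds. As a consequence, a fixed model whose token norms all grow linearly decides only $\mathsf{TC}^1$ languages with polynomially many loops and inverse-polynomial margin.

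## 1 INTRODUCTION

A looped language model applies one transformer block many times, in the hope that more loops will solve harder problems (Geiping et al., 2025; Zhu et al., 2025). *The Readout Blind Spot in Looped Language Models* (Anonymous, 2026; see also Sharma & Vu, 2026) identifies a quantity that the usual training leaves uncontrolled. Every exit normalizes the state before predicting, so its loss does not see the residual norm, and in trained models that norm rises by a roughly constant amount per loop. The evidence on whether this matters is mixed. Clamping the norm barely changes the loss, and controlling it improves perplexity under one recipe but not another. This leaves a basic question: *how much computation do $K$ loops contain once the norm is allowed to grow?*

A large norm makes each loop turn the state only slightly, but this observation does not answer the question. Under linear growth the $k$-th turn can have size $1/k$, so the state need not converge and the run cannot simply be stopped early. Merging small steps into a large one is also unsafe, because later loops can amplify the error by a power of $K$.

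We show that the worst-case cost is governed by the sum of the inverse norms, which we call the **residual clock**.

**Theorem 1.1 (Depth and work, informal).** *Fix an accuracy and the analyticity constants of a pre-norm block. With exact arithmetic, a run of $K$ loops whose clock is known to be at most $T\ge1$ can be simulated in $O(T)$ rounds of block calls, or with $O(\min\{K,T^2\})$ calls. For each power law of norm growth, no randomized black-box method improves either bound by more than a constant factor in the worst case.*

Table 1: **Linear drift leaves polylogarithmically many necessary calls.** Worst-case cost of reproducing loop $K$ when $s_k\asymp k^\alpha$ (Theorems 4 and 6). The two columns are attained by different simulators.

| Norm growth | Parallel rounds | Total calls |
|---|---|---|
| bounded, $\alpha=0$ | $\Theta(K)$ | $\Theta(K)$ |
| $0<\alpha\le1/2$ | $\Theta(K^{1-\alpha})$ | $\Theta(K)$ |
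| $1/2<\alpha<1$ | $\Theta(K^{1-\alpha})$ | $\Theta(K^{2-2\alpha})$ |
| linear, $\alpha=1$ | $\Theta(\log K)$ | $\Theta(\log^2K)$ |

Our contributions are:

1. **Skipping loops without convergence.** We prove both upper bounds for multi-layer RMSNorm, softmax and SwiGLU blocks, with constants independent of context length (Sections 2 and 4).
2. **Matching lower bounds.** We prove that both bounds are tight for every $\alpha\in[0,1]$, already for one sufficiently large SwiGLU sublayer. The quadratic bound on calls is our main technical result, and it places the threshold for skipping loops at $\sqrt k$ growth (Section 5).
3. **A complexity separation.** For uniform models with polylogarithmic width and weights, polynomially many loops and inverse-polynomial margin, linear drift of every token confines the model to $\mathsf{NC}$. Without drift, such models decide a $\mathsf P$-complete problem (Section 6).

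## 2 MECHANISM: THE HIDDEN SCALE IS A CLOCK

A state $H\in\mathbb R^{n\times d}$ has one row $H^i$ per token. Write $|\cdot|$ for the Euclidean norm, also on complex vectors, and $\|H\|=\max_i|H^i|$. We keep the positive epsilon of RMSNorm. After a change of units, and after absorbing gains into adjacent matrices, the normalizer acts on each token by

$$\operatorname{Norm}(h)=h/\nu(h),\qquad \nu(h)=\sqrt{|h|^2+1}.$$

A *sublayer* is a map $H\mapsto H+b(\operatorname{Norm}(H))$. Its branch $b$ is either multi-head softmax attention, with any mask and rotary or additive positional terms, or a one-hidden-layer SwiGLU network. Biases are allowed. A *transformer block* $F$ is a composition of sublayers. There is no normalization between loops, so

$$H_{k+1}=F(H_k)=H_k+G(H_k),\qquad u_k=\operatorname{Norm}(H_k).\tag{1}$$

We call $u_k$ the *exit* at loop $k$. The logits are a fixed linear function of it.

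**Definition 1 (Residual clock).** Let $s(H)=\min_i\nu(H^i)$, $s_k=s(H_k)$ and $\tau_k=\sum_{j<k}1/s_j$. The clock of a run of $K$ loops is $\tau_{K+1}$.

**Definition 2 (Regular block).** Let $B\ge1$ and $0<\rho\le1$. A block is $(B,\rho)$-*regular* if, for every real $H$, the update $G$ extends holomorphically to the complex ball $\|Z-H\|<\rho\,s(H)$ and satisfies $\|G\|\le B$ there. We write $\Lambda=B/\rho$.

The ball widens with the scale while the bound on the update stays fixed. This is the only property of the architecture that the simulations use.

**Lemma 1 (Transformer blocks are regular).** Every transformer block is $(B,\rho)$-regular with constants independent of $n$. For a fixed number of sublayers, $B$ and $1/\rho$ are polynomially bounded in the layer widths and the largest weight magnitude.

**Lemma 2 (The clock bounds sensitivity).** Let $F$ be $(B,\rho)$-regular and $H$ real. If $Z$ is real or lies in the ball of Definition 2, then

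$$\|G(Z)-G(H)\|\le\frac{2\Lambda}{s(H)}\|Z-H\|.\tag{2}$$

Consequently $\|F^i(Z)-H_{k+i}\|\le e^{2\Lambda(\tau_{k+i}-\tau_k)}\|Z-H_k\|$ for real $Z$. The extreme values of $s_0,\dots,s_K$ satisfy $s_{\max}\le e^{\Lambda\tau_{K+1}}s_{\min}$.

**Why linear growth is a natural case.** Dense supervision gives every exit the same target. At large scale, holding an exit still constrains the $d-1$ angular components of the update and leaves the radial component free. For one token, the consequence can be made precise.

**Proposition 3 (Agreeing exits force drift).** Let $n=1$, and fix all weights of a transformer block except its last output bias. For almost every value of that bias there are $a,r,s_*>0$ with the following property. If $s_i\ge s_*$ and $|u_i-u_j|\le r$ for all $j\le i<k$, then $s_k\ge a(k-j)-s_j$.

The proofs are in Appendix A. None of the results below assumes that the exits agree.

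## 3 SIMULATION SETUP

A *simulator* receives $H_0$, $K$, the constants $B,\rho$, and an upper bound $T$ on the clock. A *call* returns $F(Z)$ exactly, for a state $Z\in\mathbb R^{n\times d}$ of the simulator's choice. A *round* is a batch of calls that depend only on the answers from earlier rounds. Other arithmetic is free, although our simulators use little beyond linear combinations of stored states. An estimate $\hat u_k$ has error $\delta$ if $\|\hat u_k-u_k\|\le\delta$. Running the model directly takes $K$ calls in $K$ rounds.

## 4 NORM GROWTH MAKES LOOPS SKIPPABLE

**Theorem 4 (Upper bounds).** Let $F$ be $(B,\rho)$-regular, let $T\ge1/\Lambda$ bound the clock, and let $0<\delta\le1$. A deterministic simulator can compute all of $u_1,\dots,u_K$ with error $\delta$ using either

(a) $\lceil11\Lambda T+\log_2(2/\delta)\rceil$ rounds of $K$ calls each, or

(b) $\min\{K,\ O(\Lambda T(\Lambda T+\log(1/\delta)))\}$ calls in total, with an absolute implied constant.

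Part (a) applies Picard iteration to the whole trajectory. Part (b) runs a few consecutive loops and extrapolates them over a long window. Write $\Delta X_i=X_{i+1}-X_i$.

**Lemma 5 (A few loops predict many).** Let $F$ be $(B,\rho)$-regular, $X_0$ real and $X_i=F^i(X_0)$. For integers $p\ge1$ and $0\le m\le s(X_0)/(22\Lambda)$,

$$\Big\|X_m-\sum_{j=0}^p\binom mj\Delta^jX_0\Big\|\le2^{-p}s(X_0).\tag{3}$$

The sum in (3) needs only $p$ calls. There are $O(\Lambda T)$ windows, and errors are amplified by at most $e^{O(\Lambda T)}$, so each window needs $p=O(\Lambda T+\log(1/\delta))$ calls. This is the source of the square. The details are in Appendix B.

If every token's norm grows at least linearly, then $T=O(\log K)$. For a fixed model, $O(\log^2K)$ calls then reproduce every exit with error $1/K$, even when the exits never settle.

## 5 BOTH BOUNDS ARE TIGHT

Fix $\alpha\in[0,1]$ and put $T_\alpha=\sum_{k=1}^Kk^{-\alpha}$. Given constants $B,c,C$, call a pair $(F,H_0)$ an *$\alpha$-instance* if $n=1$, the block $F$ is a single $(B,1/8)$-regular SwiGLU sublayer of any hidden size, and

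$$c(k+1)^\alpha\le s_k\le C(k+1)^\alpha\qquad(0\le k\le K).$$

Its clock is $\Theta(T_\alpha)$, so Theorem 4 simulates it in $O(T_\alpha)$ rounds or with $O(\min\{K,T_\alpha^2\})$ calls.

**Theorem 6 (Lower bounds).** There are positive constants $B,c,C,c'$, depending only on $\alpha$, such that the following hold for all sufficiently large $K$.

(a) For every $q\ge1$ there is a width $d=O(qT_\alpha^2)$ with this property. A randomized simulator that makes at most $q$ calls, and estimates $u_K$ with error $1/40$ with probability at least $2/3$ on every $\alpha$-instance of width $d$, needs at least $c'T_\alpha$ rounds.

(b) A randomized simulator with the same guarantee on every $\alpha$-instance of width $7$ needs at least $c'\min\{K,T_\alpha^2\}$ calls. This holds even if it must only find the sign of the last coordinate of $u_K$, promised to have magnitude at least $1/20$.

Part (b) therefore applies to predicting which of two tokens the model prefers. In its proof, the state first winds around a tight helix and sums a hidden, exponentially small function along the way. The remaining loops amplify the sign of the sum. We choose the hidden function so that the sum is essentially the trace of a Gaussian matrix of dimension $\Theta(\min\{K,T_\alpha^2\})$, while a call reveals only one quadratic form of that matrix. Appendix C gives both proofs.

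**The mean norm is not enough.** Add a second token of enormous norm to a hard instance. The block acts on the two tokens separately, so a call is worth at most two of the original calls and the lower bounds persist. A large mean norm therefore does not make loops skippable. The distinction is relevant because Anonymous (2026) finds heavy-tailed token norms under dense supervision.

## 6 LINEAR DRIFT LIMITS WHAT LOOPS CAN DECIDE

A *small uniform family* has one transformer block for each input length $n$, with a fixed number of sublayers and with widths and weight magnitudes at most $\operatorname{polylog}(n)$. It embeds tokens of $O(\log n)$ bits as vectors of polynomial magnitude and runs $K\le\operatorname{poly}(n)$ loops. The weights, embeddings, positional terms and $K$ are computable in logarithmic space to polynomially many bits. The family accepts according to the sign of a designated coordinate of $u_K$, which must have magnitude at least $1/\operatorname{poly}(n)$.

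**Corollary 7 (Drift separation).**

(a) If a small uniform family satisfies $s_k\ge k/\operatorname{polylog}(n)$ on every input for all $k\le K$, its language is in $\mathsf{NC}$. If the weights do not depend on $n$ and $s_k\ge ak$ for a constant $a>0$, the language is in logspace-uniform $\mathsf{TC}^1$.

(b) Some small uniform family with $s_k=\Theta(\log n)$ at every loop decides the $\mathsf P$-complete monotone circuit value problem.

Unless $\mathsf{NC}=\mathsf P$, no polynomial increase in the number of loops compensates for linear drift in this model class. The proof is in Appendix D.

## 7 RELATED WORK

**Residual scale.** Anonymous (2026) shows that a single-token pre-norm update turns the state by $O(1/s_k)$. Karagodin et al. (2025) interpret normalization as speed regulation and derive linear radial growth in an attention model. Sun et al. (2025) and Figliolia & Millidge (2026) connect norm growth to weak late layers. The idea that scale slows the dynamics comes from these works. We turn it into matching bounds on computation. Proposition 3 uses a genericity argument in the spirit of Labovich (2026).

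**Removing and parallelizing loops.** O'Neill & Reid (2026) bound the error of truncating a looped model whose steps shrink geometrically. Gonzalez et al. (2025) relate the parallel evaluation of a recurrence to its predictability. Theorem 4 allows steps that do not shrink and perturbations that grow. Its tools are classical. Picard iteration is used for parallel sampling by Shih et al. (2023), and extrapolating a burst of steps is the projective integration of Gear & Kevrekidis (2003). The finite-difference estimate behind Lemma 5 is a version of one in Gelfreich & Vieiro (2024).

**Query lower bounds.** Kacewicz (2005) studies initial-value problems of finite smoothness on a fixed interval as the error tends to zero. Theorem 6 concerns analytic recurrences, long horizons and constant error. Part (a) adapts the hidden-chain method of Nemirovski (1994). Part (b) is, to our knowledge, new. It reduces from a trace problem with quadratic queries, a model studied by Wimmer et al. (2014).

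**Expressivity.** Looped transformers can execute programs (Giannou et al., 2023), and padded transformers with logarithmically many loops capture $\mathsf{TC}^1$ (Merrill & Sabharwal, 2025; see also Svete et al., 2026). The upper bounds in that literature charge constant circuit depth for each loop. Corollary 7(a) charges it for each unit of $\Lambda T$. Part (b) is a standard style of construction, included so that both sides of the separation use the same architecture.

## 8 LIMITATIONS

The results are asymptotic. The constant $\Lambda$ can be very large, and we make no prediction about perplexity at four loops. The extrapolation in (3) has large coefficients and needs high precision, so we do not propose it as a low-precision inference method. The lower bounds are worst-case statements about black-box access, and their hard blocks grow with $K$. We do not know whether one simulator can attain both bounds at once. Finally, we do not prove that training makes every token drift. Proposition 3 covers one token and generic weights, and trained weights need not be generic.

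## 9 CONCLUSION

The scale that a normalized readout ignores limits how much computation a loop can contain. For regular blocks with power-law norm growth and clock $T$, the worst-case simulation cost is $\Theta(T)$ rounds or $\Theta(\min\{K,T^2\})$ calls. Linear drift can thus look harmless over a few loops while making the necessary depth only logarithmic in the loop count. Measuring the clock of trained models over long runs is a natural next step.

## A PROOF DETAILS FOR SECTION 2

We use the Schwarz lemma in the following form. If $g$ is holomorphic with $\|g\|\le M$ on the ball of radius $R$ about $X$, then $\|g(Z)-g(X)\|\le2M\|Z-X\|/R$ on that ball.

**Sensitivity lemma.** Inside the ball, (2) is the Schwarz lemma. For real $Z$ outside it, the right side of (2) is at least $2B$, so (2) holds again. Loop $j$ therefore multiplies the distance to the true orbit by at most $1+2\Lambda/s_j$.

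The function $s$ is $1$-Lipschitz, so $|s_{j+1}-s_j|\le B$. Hence $s_{j+1}/s_j\le e^{B/s_j}$ and $s_j/s_{j+1}\le e^{B/s_{j+1}}$. Multiplying these ratios and using $B\le\Lambda$ proves Lemma 2. ∎

**Regularity lemma.** Extend the normalizer by $\operatorname{Norm}(z)=z/\sqrt{z^\top z+1}$. Let $h$ be real and $|w|<r\nu(h)$ with $r\le1/8$. Then $(h+w)^\top(h+w)+1=\nu(h)^2(1+\xi)$ with $|\xi|\le3r$. Since $|(1+\xi)^{-1/2}-1|\le|\xi|$ for $|\xi|\le1/2$, the extension is holomorphic there and

$$|\operatorname{Norm}(h+w)-\operatorname{Norm}(h)|\le3r+r(1+3r)\le5r.\tag{4}$$

Choose $r$ inverse-polynomial in the widths and weights, so that all gate pre-activations and attention logits have imaginary part at most $1$ in magnitude. For $|\operatorname{Im}z|\le1$ we have $|1+e^{-z}|\ge1$, so $\operatorname{SiLU}(z)=z/(1+e^{-z})$ is holomorphic and bounded by $|z|$. For logits $\ell_j$ in the same strip,

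$$\Big|\sum_je^{\ell_j}\Big|\ge\cos(1)\sum_j|e^{\ell_j}|.$$

The attention weights are thus holomorphic and their absolute values sum to at most $2$, for every $n$. Each sublayer is therefore regular with polynomially bounded constants.

Now let $F_1,F_2$ be regular. Since $s\ge1$, we have $\|F_1(Z)-F_1(H)\|\le(1+2\Lambda_1)\|Z-H\|$ and $s(F_1(H))\ge s(H)/(1+B_1)$. So $F_2\circ F_1$ is regular with

$$B=B_1+B_2,\qquad\rho=\min\Big\{\rho_1,\frac{\rho_2}{(1+2\Lambda_1)(1+B_1)}\Big\}.$$

Induction on the number of sublayers proves Lemma 1. ∎

**Agreeing exits.** Let $g$ be the sum of the branches of the sublayers. All intermediate states stay within a bounded distance of $H$, so $G(H)-g(H/|H|)\to0$ uniformly as $|H|\to\infty$. Write $g=g_0+c$, where $c$ is the last bias. The image of the unit sphere under the smooth map $g_0$ has measure zero in $\mathbb R^d$. Hence, for almost every $c$, there is $a>0$ with $|g|\ge3a$ on the sphere.

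By uniform continuity we can choose $s_*$ and $r$ so that the hypotheses give $|G(H_j)|\ge2a$ and $|G(H_i)-G(H_j)|\le a$. Summing over $i$ gives $|H_k-H_j|\ge a(k-j)$, which proves Proposition 3. ∎

## B PROOF DETAILS FOR SECTION 4

For real tokens, $|\operatorname{Norm}(\hat h)-\operatorname{Norm}(h)|\le2|\hat h-h|/\nu(h)$. It therefore suffices to estimate every $H_k$ within $\delta s_{\min}/2$.

**Parallel simulation.** Set $Z_k^{(0)}=H_0$ and

$$Z_k^{(r+1)}=H_0+\sum_{j<k}G(Z_j^{(r)}).\tag{5}$$

Each iteration is one round of $K$ calls. By (2), the errors $E_k^{(r)}=\|Z_k^{(r)}-H_k\|$ satisfy

$$E_k^{(0)}\le BK,\qquad E_k^{(r+1)}\le2\Lambda\sum_{j<k}(\tau_{j+1}-\tau_j)E_j^{(r)}.$$

A left Riemann sum of an increasing function is at most its integral, so induction gives $E_k^{(r)}\le BK(2\Lambda\tau_k)^r/r!$. For $r\ge4e\Lambda T$ this is at most $BK2^{-r}$. Since $K\le Ts_{\max}$, Lemma 2 gives $BK\le e^{2\Lambda T}s_{\min}$. The stated number of rounds makes the error at most $\delta s_{\min}/2$, which proves Theorem 4(a). ∎

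**Extrapolation lemma.** If $m\le p$, Newton's formula is exact. Let $m>p$ and $R=\rho s(X_0)$, so that $mB/R\le1/22$. Define $g_0=G$ and $g_{j+1}=g_j\circ F-g_j$. Then $\Delta^{j+1}X_i=g_j(X_i)$.

Put $r=R/(2p)>B$. We claim that, for $j\le p$, the map $g_j$ is holomorphic and bounded by $B(2B/r)^j$ on the ball of radius $R-jr$ about $X_0$. This holds for $j=0$. If $Z$ lies in the ball of radius $R-(j+1)r$, then the ball of radius $r$ about $Z$ lies in the domain of $g_j$ and contains $F(Z)$. The Schwarz lemma gives the claim for $j+1$.

Thus $\|g_p\|\le B(4pB/R)^p$ on the ball of radius $R/2$, which contains $X_0,\dots,X_m$. The remainder in Newton's formula is

$$\sum_{i=0}^{m-p-1}\binom{m-1-i}{p}\Delta^{p+1}X_i,$$

and its coefficients sum to $\binom m{p+1}\le m(em/p)^p$. Its norm is therefore at most $mB(4emB/R)^p\le2^{-p}s(X_0)$. This proves Lemma 5. ∎

**Sequential simulation.** Put

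$$W=\lfloor176\Lambda T\rfloor+1,\qquad p=\lceil\log_2(4We^{3\Lambda T}/\delta)\rceil.$$

Start from $\hat H_0=H_0$. From an estimate $\hat H_k$, open a window of length $m=\max\{1,\lfloor s(\hat H_k)/(22\Lambda)\rfloor\}$, truncated at loop $K$. If its length is at most $p$, run its loops directly. Otherwise run $p$ loops and estimate every state in the window by (3). Continue from the last estimate.

We claim that all estimates from the first $w\le W$ windows satisfy

$$\|\hat H_j-H_j\|\le w\,2^{1-p}s_{\max}e^{2\Lambda\tau_j}\le\delta s_{\min}/2.\tag{6}$$

The second inequality follows from the choice of $p$ and Lemma 2. For the first, suppose (6) holds at the start $k$ of a window. Then $s_k/2\le s(\hat H_k)\le2s_k$. By Lemma 2 the inherited error grows by a factor of at most $e^{2\Lambda(\tau_j-\tau_k)}$. By Lemma 5 the window adds at most $2^{1-p}s_{\max}$. This proves (6) by induction.

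An untruncated window has $m\ge s_k/(88\Lambda)$, and $s_j\le s_k+B(m-1)\le2s_k$ for $k\le j<k+m$. It therefore advances the clock by at least $1/(176\Lambda)$. So the run ends within $W$ windows and uses at most $\min\{K,Wp\}$ calls. This proves Theorem 4(b). ∎

## C PROOF DETAILS FOR SECTION 5

Throughout this appendix $T=T_\alpha$, constants depend only on $\alpha$, and $K$ is large. Let $\mathcal B$ be the complex ball $|u|\le2$. By (4), a sublayer whose branch is holomorphic and bounded by $B$ on $\mathcal B$ is $(B,1/8)$-regular. We first build polynomial branches and then replace them by SwiGLU networks.

### C.1 Prescribing the growth law

Write the state as $H=(x,y,1,w)$, with scalars $x,y$ and a vector $w$. Its normalization is $u=(u_x,u_y,\sigma,u_w)$, where $\sigma=1/s(H)$. Put $\eta=\sigma u_y$. For a polynomial map $P$, consider the update

$$x^+=(1+\eta)x,\qquad y^+=(1+\beta\eta)y,\qquad w^+=(1+\eta)(w+P(u)),\tag{7}$$

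which leaves the third coordinate unchanged. It is a pre-norm residual update with the polynomial branch

$$b(u)=\big(u_yu_x,\ \beta u_y^2,\ 0,\ u_yu_w+(1+\sigma u_y)P(u)\big).\tag{8}$$

For $\alpha>0$, take $\beta=2-1/\alpha$ and $x_0=y_0=A:=100+2|\beta|$. For $\alpha=0$, take $\beta=y_0=0$ and $x_0=A:=100$. A bar denotes division by $x$, so that

$$\bar w^+=\bar w+P(u)/x,\qquad u_w=u_x\bar w,\qquad u_x=\sigma x.\tag{9}$$

**Lemma 8 (Growth law).** There are $c_0>0$ and $C_0\ge1$, independent of $P$, with the following property. If $|\bar w_j|\le4$ for all $j\le k$, then for all $j\le k$,

$$c_0(j+1)^{-\alpha}\le\sigma_j\le C_0(j+1)^{-\alpha},\qquad\sigma_j\le\tfrac1{100},\qquad u_{x,j}\ge\tfrac15,\qquad x_j\le Ae^{\tau_j}.$$

*Proof.* Inductively $x\ge A$, $0\le y\le x$, $0\le\eta\le\sigma\le1/x$ and $|\beta\eta|\le1/2$. The bound on $\bar w$ gives $x\le s\le5x$. This proves the last three claims, and also the first when $\alpha=0$.

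Let $\alpha>0$. Since $\eta^2\le\eta/x\le2(1/x-1/x^+)$, we have $\sum_j\eta_j^2\le2/A$. Also $\log(1+\beta\eta)-\beta\log(1+\eta)=O(\eta^2)$. Hence $y\asymp x^\beta$ and $\eta\asymp y/x^2\asymp x^{-1/\alpha}$. It follows that $(x^+)^{1/\alpha}-x^{1/\alpha}\asymp1$, and so $x_j\asymp(j+1)^\alpha$. ∎

**Lemma 9 (SwiGLU approximation; cf. Leshno et al., 1993).** Every real polynomial is a uniform limit on $\mathcal B$ of real linear combinations of functions $\operatorname{SiLU}(a^\top u+c)$ that are holomorphic near $\mathcal B$.

*Proof.* SiLU is real analytic and not a polynomial, so at some real $c$ none of its derivatives vanishes. The $j$-th difference quotient of $t\mapsto\operatorname{SiLU}(t\,a^\top u+c)$ at $0$ converges uniformly on $\mathcal B$ to $\operatorname{SiLU}^{(j)}(c)(a^\top u)^j$. Such powers span the polynomials. ∎

A sum of these combinations, each multiplied by an affine function, is one SwiGLU branch. By (2), changing a regular branch by $\varepsilon$ changes $H_1,\dots,H_K$ by at most $K\varepsilon(1+2\Lambda)^K$. For fixed $K$, a close enough approximation therefore increases $B$ by at most $1$, changes each $s_k$ by a factor of at most $2$, and changes $u_K$ by at most $1/40$.

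### C.2 The lower bound on rounds

**The instance.** Let $m=\lfloor c_0T/2\rfloor$ and $N=4mq$. Split $w$ into blocks $w^0,\dots,w^m\in\mathbb R^N$. Draw independent Haar orthogonal matrices $O_1,\dots,O_m$, and set

$$P(u)^j=\mathbf 1_{j\ge1}\,O_ju_{w^{j-1}}-\mathbf 1_{j<m}\,u_{w^j}.$$

This map has operator norm at most $2$, so (8) is bounded on $\mathcal B$ by a constant. Start with $\bar w^0=a_0$, a fixed unit vector, and all other blocks zero. Put $a_j=O_ja_{j-1}$.

By (9), $\bar w_k^j=\pi_k(j)a_j$. Here $\pi_k$ is the law of $\min\{m,Y_k\}$, and $Y_k$ is a sum of independent Bernoulli variables with means $\sigma_0,\dots,\sigma_{k-1}$. In particular $|\bar w_k|\le1$, so Lemma 8 applies. Since $\tau_K\ge2m$, Chebyshev's inequality gives $\pi_K(m)\ge1-4/\tau_K\ge1/2$. The last block of $u_K$ is thus $\kappa a_m$ with $\kappa\ge1/10$.

Apply Lemma 9 to the scalar $1+\sigma u_y$ and to the terms of (8) that do not involve $P$. Since $P$ is linear, this gives an $\alpha$-instance. The answer to a call is determined by one matrix–vector product with each $O_j$, and we let the simulator see these products.

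**One link per round.** Let $\mathcal F_j$ be generated by the simulator's random seed, the matrices $O_1,\dots,O_j$, and the answers from the first $j$ rounds. We claim that every $\mathcal F_{j-1}$-measurable subspace $V$ of dimension at most $q$ satisfies

$$\mathbb E|\Pi_Va_j|^2\le\frac{jq}{N-q},\tag{10}$$

where $\Pi_V$ is the orthogonal projection.

Let $U$ be the span of the vectors to which $O_j$ was applied in the first $j-1$ rounds. It is zero if $j=1$, and $\mathcal F_{j-2}$-measurable otherwise. Given $\mathcal F_{j-1}$, both $a_{j-1}$ and $O_j|_U$ are known. By invariance of Haar measure, applied one call at a time, $O_j|_{U^\perp}$ is a uniformly random isometry onto $(O_jU)^\perp$.

Hence $a_j=O_j\Pi_Ua_{j-1}+\xi$, where $\xi$ is conditionally uniform on a centered sphere of radius at most $1$ in a subspace of dimension at least $N-q$. The cross term has mean zero, so

$$\mathbb E|\Pi_Va_j|^2\le\mathbb E|\Pi_Ua_{j-1}|^2+\frac q{N-q}.$$

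This proves (10) by induction.

Suppose the simulator uses fewer than $m$ rounds, and let $V$ be spanned by the last block of its output. On success that block is within $1/20$ of $\kappa a_m$, so $|\Pi_Va_m|^2\ge3/4$. Success with probability $2/3$ gives $\mathbb E|\Pi_Va_m|^2\ge1/2$, whereas (10) gives at most $1/3$. This proves Theorem 6(a). ∎

### C.3 The lower bound on calls

We choose a small constant $\theta$ in Step 2 and a smaller constant $\theta'$ in Steps 3 and 4. Put

$$T_1=\theta T,\qquad D=\lfloor\theta'\min\{T,\sqrt K\}\rfloor,\qquad\gamma=\frac1{C_0T},\qquad\omega=\gamma D\le1.$$

Let $w=(\zeta,v,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$, so the width is $7$. Write $\mathrm i$ for the quarter turn of $\mathbb R^2$. For a real polynomial $f$ with $|f|\le1$ on $\mathcal B$, and for $0\le\mu\le10^{-4}$, set

$$P_\zeta=\sum_{j=1}^K\frac{(\mathrm i\omega)^j\sigma^{j-1}}{j!}u_\zeta,\qquad P_v=\gamma u_x,\qquad P_z=u_z(u_x^2-u_z^2)+\mu f(u).$$

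The branch (8) is bounded on $\mathcal B$ independently of $K,\theta,\theta',f,\mu$. Fix the corresponding constant $\Lambda$. Start from a unit vector $\bar\zeta_0$ and $\bar v_0=\bar z_0=0$. By (9), for $k\le K$,

$$|\bar\zeta_k-e^{\mathrm i\omega\tau_k}\bar\zeta_0|\le2/K!,\qquad\bar v_k=\gamma\tau_k,\tag{11}$$

$$\bar z^+=\bar z+\sigma u_x^2\,\bar z(1-\bar z^2)+\mu f(u)/x.\tag{12}$$

While Lemma 8 applies, $\bar v\le1$ and the last term of (12) is at most $5\mu\sigma$ in magnitude. If $|\bar z|\le2$, one step changes $\bar z$ by at most $7\sigma\le0.07$, and the change points toward zero when $|\bar z|\ge3/2$. So $|\bar z|\le2$ and $|\bar w|\le3$ persist, and Lemma 8 applies to the whole run.

Call the orbit with $\mu=0$ the *reference orbit*. It has $z=0$ and does not depend on $f$. From now on $u_k,x_k,\sigma_k,\tau_k$ refer to this orbit. Let $k_1$ be the first index with $\tau_{k_1}\ge T_1$.

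**Step 1: the early loops compute a linear functional of $f$.** Differentiating (12) at $\mu=0$ gives

$$\ell(f):=\partial_\mu\bar z_{k_1}\big|_{\mu=0}=\sum_{k<k_1}\lambda_kf(u_k),\qquad\lambda_k=\frac1{x_k}\prod_{k<j<k_1}(1+\sigma_ju_{x,j}^2)>0.\tag{13}$$

To bound the remainder, allow complex $\mu$. The forcing changes the branch by at most $3|\mu|$ on $\mathcal B$. By (2), the perturbed orbit is within $3|\mu|ke^{2\Lambda\tau_k}$ of the reference orbit for as long as it stays in the balls of Definition 2. Lemma 8 gives $k_1\le5A\tau_{k_1}e^{\tau_{k_1}}$, and $\tau_{k_1}\le T_1+1$.

Put $r=e^{-(2\Lambda+2)T_1}$. For $|\mu|<r$ and large $K$, the deviation stays below $1/10$ through loop $k_1$. Hence $\bar z_{k_1}$ is holomorphic in $\mu$ and bounded by $1$ on this disk. For $|\mu|\le r/2$, Cauchy's estimates bound its remainder after the linear term by $2|\mu|^2/r^2$. We now fix $\mu=r^2/2$, which gives

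$$|\bar z_{k_1}-\mu\ell(f)|\le\mu.\tag{14}$$

**Step 2: the late loops amplify its sign.** Suppose $\ell(f)\ge1001$; the negative case is symmetric. By (14), $\bar z_{k_1}\ge1000\mu$. Whenever $1000\mu\le\bar z\le3/4$, equation (12) gives

$$\bar z^+\ge\bar z+\sigma\bar z\Big(\frac1{25}\cdot\frac7{16}-\frac5{1000}\Big)=\Big(1+\frac\sigma{80}\Big)\bar z.$$

A step from $[3/4,2]$ ends above $1/2$. So $\bar z$ reaches $1/2$ within a further clock time of $100\log(1/\mu)=O(T_1)$ and stays at least $1/2$ afterwards.

Both orbits obey Lemma 8, so the perturbed orbit has clock time at least $c_0T-O(T_1)$ left after loop $k_1$. The implied constants do not depend on $\theta$. Fix $\theta$ small enough that the remaining time suffices. Then, whenever $|\ell(f)|\ge1001$, the last coordinate of the final exit has magnitude at least $1/10$ and has the sign of $\ell(f)$.

**Step 3: the orbit contains many separated points.** Let $J=\{k:T_1/200\le\tau_k\le T_1/100\}$. Lemma 8 and the inequality $\log(1+\sigma/25)\ge\sigma/26$ give

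$$\lambda_k\ge A^{-1}\exp\Big(-\frac{T_1}{100}+\frac{0.99T_1-1}{26}\Big)\ge e^{T_1/40}\qquad(k\in J).\tag{15}$$

If $\alpha<1$, indices in $J$ satisfy $k=\Omega(K)$, so $\sigma_k=O(T/K)$. If $\alpha=1$, they satisfy $k\ge K^{\Omega(1)}$, so $\sigma_k\le1/T$. In both cases $\sigma_k=O(T/\min\{K,T^2\})$, with a constant independent of $\theta'$. For small $\theta'$ we therefore have $\omega\sigma_k\le1/D$ on $J$.

On $J$ the angle $\omega\tau_k$ thus sweeps an interval of length $\Theta(D)$ in steps of at most $1/D$. Select $M=\Theta(D^2)$ indices whose consecutive angles differ by between $1/D$ and $2/D$. Consider any two of them, and apply (11).

- If their angles differ by at most $\pi$, their values of $\bar\zeta$ differ by at least $1/(2D)$.
- Otherwise their values of $\bar v$ differ by at least $\pi\gamma/\omega=\pi/D$.

The map $u\mapsto u_w/u_x$ is Lipschitz on $\{|u|\le1,\ u_x\ge1/5\}$. So the selected exits $p_1,\dots,p_M$ are separated by at least $\delta_0=c_1/D$ in the maximum norm, for an absolute constant $c_1>0$.

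**Step 4: the functional becomes a trace.** Let $L$ be the least odd integer with $L\ge10/\delta_0$. Define the even polynomial $\psi$ of degree $L-1$ by

$$\psi(2\sin t)=\frac{\sin Lt}{L\sin t}.$$

Then $\psi(0)=1$, and $|\psi(t)|\le\min\{1,2/(L|t|)\}$ on $[-2,2]$. Bernstein's bound on the growth of polynomials off an interval gives $|\psi(t)|\le4^L$ for complex $|t|\le3$. Define

$$\phi_i(u)=\prod_{a=1}^7\psi(u_a-p_{i,a})^8,\qquad\phi=(\phi_1,\dots,\phi_M)^\top,$$

where $a$ runs over coordinates.

The matrix $\Phi=(\phi_i(p_j))$ is symmetric with unit diagonal. At most $(5\cdot2^l)^7$ selected points have maximum-norm distance in $[2^l\delta_0,2^{l+1}\delta_0)$ from $p_i$, and each contributes at most $(5\cdot2^l)^{-8}$ to row $i$. The off-diagonal row sums are therefore at most $2/5$, and $\Phi\succeq I/2$. By (15),

$$Q:=\sum_{k<k_1}\lambda_k\phi(u_k)\phi(u_k)^\top\succeq e^{T_1/40}\Phi^2\succeq\tfrac14e^{T_1/40}I.$$

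Put $\chi=Q^{-1/2}\phi$. On $\mathcal B$ we have $|\phi_i|^2\le e^{C_2D}$ with $C_2$ absolute. Taking $\theta'\le\theta/(80C_2)$, we obtain, for every real $M\times M$ matrix $\Xi$,

$$\ell(\chi^\top\Xi\chi)=\operatorname{tr}\Xi,\qquad\sup_{\mathcal B}|\chi^\top\Xi\chi|\le4Me^{-T_1/80}\|\Xi\|_F.\tag{16}$$

**Step 5: the random instance.** Let $q=\lfloor M/10\rfloor$. Let $\xi=(\Xi,\xi')$ have independent standard Gaussian entries, where $\xi'$ is indexed by the monomials $\mathfrak m$ of degree less than $q$. Set

$$f_\xi=\chi^\top\Xi\chi+\varepsilon_1\sum_{\mathfrak m}\xi'_{\mathfrak m}\mathfrak m.$$

The second term will keep exact calls from exploiting the error of the SwiGLU approximation. By (16), $\ell(f_\xi)=\langle\xi,g\rangle$ for a vector $g=(I,g')$. Choose $\varepsilon_1>0$ so small that $|g'|\le1$, and so that the second term is at most $1/2$ on $\mathcal B$ whenever $|\xi'|^2\le M\dim\xi'$.

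Call $\xi$ *good* if

$$\|\Xi\|_F\le M^2,\qquad|\xi'|^2\le M\dim\xi',\qquad|\langle\xi,g\rangle|\ge1001.$$

Since $|g|^2\ge M\to\infty$, this has probability $1-o(1)$. For good $\xi$, (16) and $M=O(T^2)$ give $|f_\xi|\le1$ on $\mathcal B$.

Apply Lemma 9 to the part of (8) that does not involve $f$, and to $(1+\sigma u_y)f_\xi$ for each standard basis vector $\xi$. The resulting SwiGLU branch is a known function plus $\mu(1+\sigma u_y)\tilde f_\xi(u)$ in the last coordinate, where $\tilde f_\xi$ is linear in $\xi$. On the real unit ball $1+\sigma u_y\ge1/2$. By Cauchy's estimates, $\tilde f_\xi\to f_\xi$ there with all derivatives as the approximation improves, uniformly for bounded $\xi$.

With a close enough approximation, every good $\xi$ gives an $\alpha$-instance. The last coordinate of its final exit has magnitude at least $1/20$ and has the sign of $\langle\xi,g\rangle$. A call reveals one value of $\tilde f_\xi$ in the real unit ball, which is one linear functional of $\xi$.

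**Step 6: $q$ calls leave the sign uncertain.** Fix any $q$ points in the real unit ball, and let $S$ be the space of those $\xi$ for which $\tilde f_\xi$ vanishes at all of them. We claim that, with a close enough approximation,

$$|\Pi_Sg|^2\ge M-q-3\tag{17}$$

for every choice of the points.

Let $\Pi$ project $\mathbb R^M$ onto the orthogonal complement of the values of $\chi$ at these points. Its rank $R$ is at least $M-q$, and $f_{(\Pi,0)}=\chi^\top\Pi\chi$ vanishes at the points. We correct for the approximation using Kergin interpolation (Kergin, 1980), in this form: a $C^{q-1}$ function on the ball agrees at any $q$ given points with a polynomial of degree less than $q$, whose coefficients are bounded by a constant times the function's $C^{q-1}$ norm. The constant does not depend on the points.

Apply this to $\tilde f_{(\Pi,0)}-f_{(\Pi,0)}$, and more generally to $\tilde f_\xi-f_\xi$. Dividing the interpolant's coefficients by $\varepsilon_1$ gives a linear map $\mathcal E$ such that $\tilde f_\xi=f_{\xi+(0,\mathcal E\xi)}$ at the $q$ points. Its norm tends to zero as the approximation improves, uniformly over the points. So the equation $\xi'+\mathcal E(\Pi,\xi')=0$ has a solution with $|\xi'|\le1$. The vector $\xi^*=(\Pi,\xi')$ then lies in $S$, and

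$$|\Pi_Sg|^2\ge\frac{\langle\xi^*,g\rangle^2}{|\xi^*|^2}\ge\frac{(R-1)^2}{R+1}\ge R-3.$$

This proves (17).

Now run a simulator for at most $q$ calls, with its random seed fixed. Gaussian conditioning, applied one call at a time, shows that $\langle\xi,g\rangle$ is Gaussian given the transcript, with variance $|\Pi_Sg|^2\ge M-q-3$. Its unconditional variance is at most $M+1$, so its conditional mean $Y$ satisfies $\mathbb EY^2\le q+4$. Any guess of its sign is therefore correct with probability at most

$$\frac12+\frac{\mathbb E|Y|}{\sqrt{2\pi(M-q-3)}}\le\frac12+\frac1{\sqrt{18\pi}}+o(1)<0.64.$$

A simulator with the assumed guarantee would be correct with probability at least $2/3-o(1)$. It must therefore make more than $q=\Omega(\min\{K,T^2\})$ calls. This proves Theorem 6(b). ∎

## D PROOF DETAILS FOR SECTION 6

**Drifting families.** By Lemma 1, $\Lambda T$ is polylogarithmic in $n$ in the first case and $O(\log n)$ in the second. So iteration (5) reaches an error below the margin in that many rounds, up to an additive $O(\log n)$. If each call has error $\varepsilon$, the recursion in Appendix B acquires an additive term $K\varepsilon$, and the final error increases by at most $K\varepsilon e^{2\Lambda T}$. Polynomially many bits of precision thus suffice. All iterates have polynomial magnitude.

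Iterated addition, iterated multiplication and division are in uniform $\mathsf{TC}^0$ (Hesse et al., 2002). Truncated series then compute the exponentials and square roots in a block to polynomially many bits in uniform $\mathsf{TC}^0$, as in Chiang (2025). A round consists of $K$ parallel block evaluations and their prefix sums, so it is also in uniform $\mathsf{TC}^0$. Stacking the rounds proves Corollary 7(a). ∎

**A family without drift.** Present a monotone circuit of fan-in two in topological order, with one token for each of its $n$ nodes. Let $l=\lceil\log_2n\rceil+2$, and give node $i$ a distinct code $c_i\in\{\pm1\}^l$. Token $i$ contains:

- a constant coordinate $R=Cl$, where $C$ is a large absolute constant;
- its own code and the codes of its two parents, with an input node serving as its own parent;
- a threshold $t_i$, equal to $-1$ for AND, $1$ for OR, and $\pm3$ for a true or false input;
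- a value $v_i$ and a scratch coordinate $w_i$, both initially zero.

While $|v_i|\le2$ and $|w_i|\le3$, the vector $R\operatorname{Norm}(H^i)$ equals $H^i$ times $1-O(1/(C^2l))$. Use two attention heads, one per parent, whose logits are $Cl$ times the inner product of the rescaled parent code and the rescaled node code. The correct logit exceeds all others by at least $Cl$. The heads can therefore add the two parents' values to $w_i$ with error $O(1/C)$.

Let $\operatorname{clip}$ truncate to $[-1,1]$. The SwiGLU sublayer adds $-w_i$ to $w_i$ and adds $\operatorname{clip}(2(w_i+t_i))-v_i$ to $v_i$, again with error $O(1/C)$. This is possible because $\operatorname{SiLU}(t)-\operatorname{SiLU}(-t)=t$ and $|\operatorname{SiLU}(Ct)/C-\max\{t,0\}|\le1/C$.

For large $C$, every loop ends with $|v_i|\le1.01$ and $|w_i|\le0.01$. The sum of two truth values in $\{\pm1\}$ and a threshold is an odd integer whose sign is the node's value. By induction, from loop $i$ onward $v_i$ is within $0.01$ of that value. After $n$ loops the output node's exit gives the answer with margin $\Omega(1/\log n)$. All token norms are $\Theta(\log n)$ throughout, and all widths and weights are polylogarithmic. This proves Corollary 7(b). ∎
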